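\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{instance}{Instance}

\title{Fully online multiprocessor scheduling with testing:\\ expected competitive ratios below three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give randomized algorithms for fully online multiprocessor scheduling with testing whose expected competitive ratios are below $3$.
As the number $m$ of machines grows, our ratio tends to $2.875$.
The previous best, due to Gong, Chen, Lin and Wang, tends to $3.1490$.

In this problem the jobs arrive one by one.
Each is assigned at once to one of $m$ identical machines, where it either runs untested for $u_j$ time, or is tested for $t_j$ time and then runs for the revealed time $p_j\le u_j$.
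The objective is the makespan, and the adversary is oblivious.
For sufficiently large $m$, our main algorithm is expected $(\frac{23}8+O(m^{-1/2}))$-competitive, and a deterministic version of it is $(\frac{25}8+O(m^{-1/2}))$-competitive.
The hidden constants are large, so we add two simple randomized algorithms.
For every $m\ge2$, the better of the two has a ratio below $2.9861$ and strictly below the previous bound for that $m$.
We also prove that every randomized algorithm has ratio at least $2.2942-\frac{12}{11(m-1)}$, and at least $1.844$ when $m=2$.
The previous lower bound tends to $2$.
\end{abstract}

\section{Introduction}
This paper concerns makespan minimization in the model of {\em scheduling with testing}~\cite{DEM20,AE20,AE21,GCLW23}.
An instance $I$ has $m\ge2$ identical machines and jobs $J_1,\ldots,J_n$, which are processed without preemption.
The job $J_j$ shows an upper bound $u_j$ and a testing time $t_j$, and hides its processing time $p_j\in[0,u_j]$.
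Left untested, it occupies a machine for $u_j$ time.
If tested, it reveals $p_j$ and occupies one machine for $t_j+p_j$ time.

In the {\em fully online} problem $P\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$, the jobs are presented one at a time.
The scheduler fixes the machine and the testing decision for $J_j$, learns $p_j$ if it chose to test, and only then sees $J_{j+1}$.
In the {\em semi-online} problem, all pairs $(t_j,u_j)$ are known from the start.
In both, an algorithm is compared with an optimal offline schedule that knows every $p_j$.
We write $\varphi=\frac{\sqrt5+1}2$.

\subsection{Previous work on fully online case}
On one machine, the optimal deterministic and randomized ratios are $\varphi$ and $\frac43$.
D\"urr et al.~\cite{DEM20} proved this for unit testing times, and Albers and Eckl~\cite{AE20} proved it in general.

On $m$ machines, Albers and Eckl~\cite{AE21} combined a threshold test with list scheduling~\cite{Gra66}, which always uses a least loaded machine.
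They obtained the deterministic ratio $\varphi(2-\frac1m)$.
Gong, Chen, Lin and Wang~\cite{GCLW23} kept list scheduling and drew the testing rule at random from a family of deterministic rules.
As the family grows, the guarantee of their algorithm {\sc GCL} decreases to
\begin{equation}\label{eq:gcl}
R(m)=1+\sqrt{\left(1-\tfrac1m\right)^2\varphi^2+2\left(1-\tfrac1m\right)},
\end{equation}
whose limit in $m$ is $1+\sqrt{\varphi+3}\approx3.1490$.
A variant for two machines has ratio about $2.1839$.
We know of no later improvement of these bounds.

The lower bounds reported for randomized algorithms are $2-\frac1m$ in general, $1.6522$ for $m=2$, and $1.6682$ for $m\ge3$~\cite{AE21,GCLW23}.
For deterministic algorithms they are $2$ in general~\cite{AE21} and $2.2117$ for $m=2$~\cite{GCLW23}.

\subsection{Previous work on semi-online case}
A semi-online algorithm may reorder the jobs.
Albers and Eckl~\cite{AE21} used this freedom to reach the limiting ratio $3.1016$ for general testing times.
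Later work, surveyed in~\cite{GCLW23}, lowered the ratio to $2.9513$ and then to $2.8019$.
These guarantees do not carry over to the fully online problem.

\subsection{Other related work}
Testing has also been studied for the total (weighted) completion time; see Buld and Schulz~\cite{BS26} for recent results and an overview.

Several of our tools come from other online problems.
Keeping some machines lightly loaded on purpose is the standard way to beat list scheduling when there is no testing~\cite{BFK95,Alb99}.
Exponential prices for online load balancing go back to Aspnes et al.~\cite{AAF97}.
Meeting many constraints by applying the minimax theorem to a weighted sum of them is the idea behind Blackwell's approachability theorem~\cite{Bla56}.
Geometric job sequences yield the randomized lower bound $\frac e{e-1}$ for the classic problem~\cite{CVW94,Sga97}.

\subsection{Our results}
The fully online algorithms above decide on a test without looking at the schedule.
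Our main algorithm, {\sc Levels}, chooses the test and the machine together.
It holds groups of machines at different load levels, confines a risky test to the low groups, and derives the testing probability from the current prices of the groups.
For sufficiently large $m$ it is expected $(\frac{23}8+O(m^{-1/2}))$-competitive (Theorem~\ref{thm:main}).
With other parameters it is deterministic, and its limiting ratio $\frac{25}8$ is still below that of the randomized algorithm {\sc GCL} (Theorem~\ref{thm:det}).

These two results are asymptotic: as described here, {\sc Levels} needs at least millions of machines.
Theorems~\ref{thm:common} and~\ref{thm:indep} give explicit ratios for every $m\ge2$, and together they improve on~\cite{GCLW23} for each $m$ (Corollary~\ref{cor}).
Theorem~\ref{thm:lb} gives the lower bounds.
All results are for general testing times; see Table~\ref{tab}.

\begin{table}[htb]
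\centering
\begin{tabular}{lcc}
\hline
 & previous & this paper\\
\hline
randomized upper bound, $m\to\infty$ & $3.1490$ & $2.875$\\
randomized upper bound, valid for all $m$ & $3.1490$ & $2.9861$\\
randomized upper bound, $m=2$ & $2.1839$ & $2.1763$\\
deterministic upper bound, $m\to\infty$ & $3.2361$ & $3.125$\\
randomized lower bound, $m\to\infty$ & $2$ & $2.2942$\\
randomized lower bound, $m=2$ & $1.6522$ & $1.844$\\
\hline
\end{tabular}
\caption{Bounds for the fully online problem. The previous bounds are from~\cite{AE21,GCLW23}.\label{tab}}
\end{table}

Section 2 fixes notation.
Section 3 contains the algorithms and Section 4 the lower bounds.
Section 5 lists what remains open.

\section{Preliminaries}
Jobs with $u_j=0$ take no time, so we assume $u_j>0$ and put $\tau_j=t_j/u_j$.
Let $p_j^A$ be the time that an algorithm $A$ spends on $J_j$.
An optimal offline schedule spends $\rho_j=\min\{u_j,t_j+p_j\}$.
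The two makespans are denoted $C^A$ and $C^*$.

\begin{definition}
The expected competitive ratio of $A$ is $\sup_I E[C^A(I)]/C^*(I)$, where the instance $I$ does not depend on the random choices of $A$.
For a deterministic algorithm this is its competitive ratio.
\end{definition}

The algorithm always knows that $\rho_j\ge\min\{t_j,u_j\}$, and a test tells it $\rho_j$ exactly.
A tested job has $p_j^A=\rho_j$ unless $\rho_j=u_j$, so in either case $p_j^A\le(1+\tau_j)\rho_j$.

\begin{lemma}[\cite{Gra66}]\label{lem:basic}
We have $C^*\ge\max\{\frac1m\sum_j\rho_j,\ \max_j\rho_j\}$.
If $A$ uses list scheduling, then
$C^A\le\frac1m\sum_jp_j^A+(1-\frac1m)\max_jp_j^A$.
\end{lemma}
\begin{proof}
The first claim is immediate.
For the second, the job $J_j$ that finishes last starts no later than $\frac1m\sum_{l\ne j}p_l^A$.
\end{proof}

\section{Randomized algorithms}
We present {\sc Levels} and its deterministic version first, and then the two algorithms for arbitrary $m$.

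\subsection{Many machines}
Suppose that $B$ is a good guess of $C^*$ and that we aim at the makespan $(k+1)B$.
A job with $u_j\le B$ can run untested on a machine of load $kB$.
It can be tested safely on a machine of load $(k-\tau_j)B$.
We say that a machine of load $(k-s)B$ has {\em margin} $s$.
A {\em profile} consists of $k$ and a non-increasing function $N$.
It asks that the machines of margin at least $s$ be able to hold a total load of $N(s)mB$.
Our randomized and deterministic profiles are, respectively,
\begin{equation}\label{eq:R}
k=\frac{15}8,\qquad
N(s)=\begin{cases}
\frac43-\frac{10}9s,&0\le s\le\frac3{10},\\
1,&\frac3{10}\le s\le\frac{19}{40},\\
\frac{31}{12}-\frac{10}3s,&\frac{19}{40}\le s<\frac34,\\
0,&s\ge\frac34,
\end{cases}
\end{equation}
and
\begin{equation}\label{eq:D}
k=\frac{17}8,\qquad
N(s)=\begin{cases}
\frac53-\frac52s,&0\le s\le\frac6{25},\\
\frac{16}{15},&\frac6{25}\le s<\frac35,\\
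0,&s\ge\frac35.
\end{cases}
\end{equation}
Throughout this subsection $m\ge4\cdot10^6$, $\varepsilon=m^{-1/2}$ and $K=1000$.
The constants hidden in $O(\cdot)$ are absolute.

\paragraph{Groups.}
Let $s_i=i/K$, and let $\gamma_i=N(s_{i-1})-N(s_i)$ for $i=1,\ldots,K$.
For each $i$ with $\gamma_i>0$ we form a group $G_i$ of
\[
m_i=\left\lceil\frac{\gamma_im}{k-s_i}\right\rceil
\]
machines.
Lemma~\ref{lem:fit} shows that there are enough machines; those left over stay idle.
From now on $i$ ranges over the groups, and $\gamma=\min_i\gamma_i$ is a positive constant.
Every group has $s_i\le\frac34$.

\paragraph{Guesses and charges.}
Each job receives a {\em charge} $q_j\ge0$.
We write $y_i$ for the total charge of the jobs assigned to $G_i$ so far, divided by $\gamma_im$.
When $J_j$ arrives, take the largest of the following numbers:
\[
y_i\ \text{ for all } i;\qquad \min\{t_l,u_l\}\ \text{ for } l\le j;\qquad \rho_l\ \text{ for tested } J_l \text{ with } l<j.
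\]
The {\em guess} $B_j$ is this number rounded up to an integer power of $1+\varepsilon$, or $0$ if the number is $0$.
The final guess $\hat B=B_{n+1}$ is defined in the same way after the last job.
The guesses never decrease.

A tested job with $\rho_j>B_j$ is an {\em overrun}, and its charge is $0$.
Every other job has charge $q_j=p_j^A$.

\paragraph{Margins.}
When $B_j>0$, let
\begin{equation}\label{eq:margin}
d_j=\max\left\{0,\frac{u_j}{B_j}-1\right\},\qquad
e_j=\begin{cases}\tau_j,&u_j\le B_j,\\ \max\{0,\ t_j/B_j-kd_j\},&u_j>B_j.\end{cases}
\end{equation}
The job may run untested in $G_i$ if $s_i\ge d_j$, and it may be tested there if $s_i\ge e_j$.
Note that $u_j>B_j$ implies $t_j\le B_j$.

\paragraph{Prices.}
When $B_j>0$, let
\[
\pi_i=\frac{\exp(y_i/(\varepsilon B_j))}{\sum_h\exp(y_h/(\varepsilon B_j))},\qquad
w_i=\frac{\pi_i}{\gamma_i},\qquad
w(s)=\min\{w_i: s_i\ge s\}.
\]
We use the conventions $\min\emptyset=\infty$ and $0\cdot\infty=0$.
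If $u_j\le B_j$, we call a probability $\theta\in[0,1]$ {\em admissible} for $J_j$ when
\begin{equation}\label{eq:adm1}
\theta\,w(e_j)(t_j+p)+(1-\theta)\,w(d_j)u_j\le\min\{u_j,t_j+p\}\quad\text{for } p=0\text{ and } p=u_j.
\end{equation}
If $u_j>B_j$, we call it admissible when
\begin{equation}\label{eq:adm2}
\theta=1\text{ and } w(e_j)\le1,\qquad\text{or}\qquad\theta=0\text{ and } w(d_j)\le\tau_j.
\end{equation}
Neither condition involves $p_j$.
Figure~\ref{fig} describes the algorithm.

\begin{figure}[htb]
\centering
\framebox{\begin{minipage}{5.9in}
Algorithm {\sc Levels}:\\
Input: a profile $(k,N)$, $m$ machines, and the jobs $J_1,\ldots,J_n$ one at a time.\\
Output: a testing decision and a machine for each job.
\begin{enumerate}
\item Form the groups $G_i$ and set every $y_i$ to $0$.
\item For each job $J_j$:
\begin{itemize}
\item[2.1] compute $B_j$; if $B_j=0$ (so that $t_j=0$), test $J_j$ in any group and go to the next job;
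\item[2.2] compute $d_j$, $e_j$ and the prices, and find an admissible $\theta$;
\item[2.3] with probability $\theta$, test $J_j$ on a least loaded machine of a group attaining $w(e_j)$;
\item[2.4] otherwise, run $J_j$ untested on a least loaded machine of a group attaining $w(d_j)$;
\item[2.5] add $q_j/(\gamma_im)$ to $y_i$, where $G_i$ is the group used.
\end{itemize}
\end{enumerate}
\end{minipage}}
\caption{The algorithm {\sc Levels}.\label{fig}}
\end{figure}

The next four lemmas show that the algorithm is well defined.

\begin{lemma}\label{lem:fit}
For both profiles, $\sum_im_i\le m$, and $\sum_{i:\,s_i\ge s}\gamma_i\ge N(s)$ for every $s\ge0$.
\end{lemma}
\begin{proof}
The second claim follows by telescoping, since $N$ is non-increasing and $N(1)=0$.

For the first, $\gamma_i$ is the mass of $(s_{i-1},s_i]$ under the measure $-dN$.
Hence $\sum_i\frac{\gamma_i}{k-s_i}\le\int\frac{-dN(s)}{k-1/K-s}$.
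For the two profiles, this integral equals
\[
\frac{10}9\ln\frac{1.874}{1.574}+\frac{10}3\ln\frac{1.399}{1.124}+\frac{1/12}{1.124}<0.9976
\quad\text{and}\quad
\frac52\ln\frac{2.124}{1.884}+\frac{16/15}{1.524}<0.9997.
\]
Thus $\sum_im_i\le0.9997m+K\le m$.
\end{proof}

\begin{lemma}\label{lem:price}
For both profiles, $w(s)\le1/N(s)$ whenever $N(s)>0$.
Moreover, let $0\le d\le e$, $0\le\nu\le N(e)$ and $\alpha,\beta\ge0$.
If $\nu\alpha+(N(d)-\nu)\beta\ge1$, then $w(e)\le\alpha$ or $w(d)\le\beta$.
\end{lemma}
\begin{proof}
Regard $G_i$ as $\gamma_i$ units of capacity at unit price $w_i$.
All the capacity together costs $\sum_i\pi_i=1$.
By Lemma~\ref{lem:fit} we can select $\nu$ units from groups with $s_i\ge e$, and a further $N(d)-\nu$ units from groups with $s_i\ge d$.
Therefore
\[
\nu\,w(e)+(N(d)-\nu)\,w(d)\le1.
\]
Taking $\nu=0$ gives the first claim.
If $w(e)>\alpha$ and $w(d)>\beta$, the left side would exceed $1$; this gives the second.
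\end{proof}

\begin{lemma}\label{lem:ineq}
The profile~\eqref{eq:R} has the following properties.
\begin{itemize}
\item[(a)] For each $\tau\in(0,\frac34)$ there is $\nu\in[0,N(\tau)]$ such that
\[
f(\sigma):=\left(\tau^2+(1-\tau)\sigma\right)\left(\frac43-\nu+\frac\nu\sigma\right)\ge1\quad\text{for all }\sigma\ge\tau.
\]
\item[(b)] If $d>0$, $e>\frac{19}{40}$ and $x:=e+kd\le1$, then $d<\frac3{10}$ and
\[
(N(d)-1)\,x\ge(1-N(e))(1+d-x).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $z=\sqrt{4/3-\nu}$.
The Cauchy--Schwarz inequality gives $f(\sigma)\ge(\tau z+\sqrt{(1-\tau)\nu})^2$.
It is therefore enough that $D:=(1-\tau)\nu-(1-\tau z)^2$ be non-negative.
We use this in the first two cases.

\smallskip\noindent{\bf Case 1:} $\tau\le0.46$.
Take $\nu=1\le N(\tau)$.
Then $D=\frac\tau3(2\sqrt3-3-\tau)\ge0$.

\smallskip\noindent{\bf Case 2:} $0.46<\tau\le\frac23$.
Take $z=2\tau-\frac13$.
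It lies in $[1/\sqrt3,1]$, so $\nu=\frac43-z^2\in[\frac13,1]$.
Also $\frac{31}{12}-\frac{10}3\tau-\nu=(2\tau-\frac76)^2\ge0$, and hence $\nu\le N(\tau)$.
Expanding gives $D=\frac19(2\tau-1)^2(2-3\tau)(1+3\tau)\ge0$.

\smallskip\noindent{\bf Case 3:} $\frac23<\tau<\frac34$.
Take $\nu=\frac{3-4\tau}{3-3\tau}\in(0,\frac13)$.
Then
\[
\nu=\frac73-3\tau-\frac{(2-3\tau)^2}{3-3\tau}\le\frac73-3\tau\le N(\tau).
\]
We have $f(\tau)=1$.
For $\sigma\ge\tau$ we have $f'(\sigma)=\frac13-\nu\tau^2/\sigma^2>0$.

\medskip
(b) First, $d<\frac{21}{40}\cdot\frac8{15}<\frac3{10}$, so $N(d)-1=\frac13-\frac{10}9d>0$.

If $e\ge\frac34$, then $x\ge\frac34+\frac{15}8d$, and
\[
(N(d)-1)\,x\ge\frac14-\frac56d\ge\frac14-\frac78d\ge1+d-x.
\]

If $e<\frac34$, then $1-N(e)=\frac{10}3(x-\frac{15}8d-\frac{19}{40})$.
After multiplication by $\frac3{10}$, the claim becomes $Q(x)\ge0$, where
\[
Q(x)=x^2-\left(\frac{11}8+\frac{77}{24}d\right)x+(1+d)\left(\frac{19}{40}+\frac{15}8d\right).
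\]
The discriminant of $Q$ is $-\frac3{320}-\frac{277}{480}d+\frac{1609}{576}d^2$, which is negative for $d\le\frac15$.
For $d>\frac15$ we have $\frac{11}8+\frac{77}{24}d>2$, so $Q$ decreases on $x\le1$.
Then
\[
Q(x)\ge Q(1)=\frac1{10}-\frac{103}{120}d+\frac{15}8d^2>0,
\]
because $(\frac{103}{120})^2<\frac34$.
\end{proof}

\begin{lemma}\label{lem:exist}
For both profiles, Step 2.2 always finds an admissible $\theta$.
For the profile~\eqref{eq:D}, it can be taken from $\{0,1\}$.
\end{lemma}
\begin{proof}
We drop the index $j$, and begin with the profile~\eqref{eq:R}.

Let $u\le B$, so that $d=0$ and $e=\tau$.
By Lemma~\ref{lem:price}, $w(0)\le\frac34$.
Hence $\theta=1$ is admissible if $\tau=0$, and $\theta=0$ is admissible if $\tau\ge\frac34$.

For $0<\tau<\frac34$, both $w(0)$ and $w(\tau)$ are finite.
Consider the $2\times2$ game in which we choose $\theta\in\{0,1\}$, an opponent chooses $p\in\{0,u\}$, and we pay the left side of~\eqref{eq:adm1} minus its right side.
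By the minimax theorem, an admissible $\theta\in[0,1]$ exists if every mixed strategy of the opponent has a reply with non-positive payment.

Let the opponent choose $p=u$ with probability $a$, and put $\sigma=\tau+a$.
The mean of $t+p$ is $\sigma u$.
The mean of $\min\{u,t+p\}$ is $\beta u$, where $\beta=(1-a)\tau+a=\tau^2+(1-\tau)\sigma$.
So we need $w(\tau)\le\beta/\sigma$ or $w(0)\le\beta$.
This follows from Lemma~\ref{lem:price} with $\alpha=\beta/\sigma$ and the $\nu$ of Lemma~\ref{lem:ineq}(a).

Now let $u>B$.
If $e\le\frac{19}{40}$, then $N(e)\ge1$ and so $w(e)\le1$.
Otherwise $x:=t/B=e+kd\le1$, and $\tau=x/(1+d)$.
Lemma~\ref{lem:ineq}(b) gives $d<e$ and $(N(d)-1)\tau\ge(1-N(e))(1-\tau)$.
The latter is the same as $N(e)+(N(d)-N(e))\tau\ge1$.
By Lemma~\ref{lem:price}, $w(e)\le1$ or $w(d)\le\tau$, as~\eqref{eq:adm2} requires.

We turn to the profile~\eqref{eq:D}.
Let $u\le B$.
Then $\theta=1$ is admissible if $w(\tau)\le\frac1{1+\tau}$, and $\theta=0$ is admissible if $w(0)\le\min\{\tau,1\}$.
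For $\tau\ge\frac35$ the latter holds, since $w(0)\le\frac35$.
For $\tau<\frac35$, one of the two holds by Lemma~\ref{lem:price} with $\nu=\frac{16}{15}$, because
\[
\frac{16}{15(1+\tau)}+\frac35\tau-1=\frac{(1-3\tau)^2}{15(1+\tau)}\ge0.
\]
Finally let $u>B$.
If $e<\frac35$, then $w(e)\le1$.
Otherwise $1\ge t/B\ge\frac35+\frac{17}8d$, so $d\le\frac{16}{85}<\frac6{25}$, and
\[
N(d)\frac tB-(1+d)\ge\left(\frac53-\frac52d\right)\left(\frac35+\frac{17}8d\right)-(1+d)=d\left(\frac{25}{24}-\frac{85}{16}d\right)\ge0.
\]
Thus $N(d)\tau\ge1$, and $w(d)\le\tau$.
\end{proof}

We next bound the makespan by the final guess, and the final guess by $C^*$.
Both lemmas hold for both profiles.
A job tested by {\sc Levels} always has $\tau_j<1$, so $p_j^A\le2\rho_j$.
An untested job has $u_j\le(1+d_j)B_j\le2B_j$.
Consequently every charge satisfies $q_j\le2B_j$.

\begin{lemma}\label{lem:makespan}
In every run of {\sc Levels}, $C^A\le(k+1+O(\varepsilon))\hat B$.
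\end{lemma}
\begin{proof}
Let $Z$ be the total time spent on overruns.
An overrun $J_j$ has $B_j<\rho_j\le B_{j+1}$ and $p_j^A\le2B_{j+1}$.
So the values $B_{j+1}$ of different overruns are different powers of $1+\varepsilon$, and $Z\le2(1+\frac1\varepsilon)\hat B$.
Since $m_i\ge\gamma m/k$, we get $Z/m_i=O(\varepsilon)\hat B$ for every group.

If $B_j=0$, all loads are still zero and $J_j$ ends at time $\rho_j\le\hat B$.
Otherwise, let $J_j$ go to $G_i$.
Just before that, the total load of $G_i$ is at most $\gamma_imB_j+Z$.
Hence $J_j$ starts by time $(k-s_i)B_j+Z/m_i$, and it suffices to prove
\begin{equation}\label{eq:safe}
(k-s_i)B_j+p_j^A\le(k+1)B_{j+1}.
\end{equation}
If $J_j$ is untested, or is tested with $u_j\le B_j$, then~\eqref{eq:margin} gives $p_j^A\le(1+s_i)B_j$, and~\eqref{eq:safe} follows.
If it is tested and $t_j+p_j\le u_j$, then $p_j^A=\rho_j\le B_{j+1}$, and~\eqref{eq:safe} follows again.

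In the remaining case $J_j$ is tested and $B_j<u_j=\rho_j\le B_{j+1}$.
By~\eqref{eq:margin}, $s_iB_j\ge t_j-k(u_j-B_j)$.
The left side of~\eqref{eq:safe} is then at most $(ku_j-t_j)+(t_j+u_j)=(k+1)u_j$.
\end{proof}

\begin{lemma}\label{lem:guess}
For sufficiently large $m$, $E[\hat B]\le(1+O(\varepsilon))C^*$.
\end{lemma}
\begin{proof}
Let $X_j=w_iq_j/m$, where $G_i$ receives $J_j$ and $w_i$ is its price at that step.
Put $X_j=0$ if $B_j=0$.
Then $0\le X_j\le2\varepsilon^2B_j/\gamma$.
Write $E_j$ for the expectation conditioned on the choices for $J_1,\ldots,J_{j-1}$.
We claim that
\begin{equation}\label{eq:drift}
E_j[X_j]\le\rho_j/m.
\end{equation}
Suppose $u_j\le B_j$.
The left side of~\eqref{eq:adm1} is affine in $p$ and the right side is concave.
So~\eqref{eq:adm1} also holds at $p=p_j$, which is~\eqref{eq:drift}.
Suppose $u_j>B_j$.
If $J_j$ is tested, its charge is $0$ or $\rho_j$, and its price is at most $1$.
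If it is untested, then $w_iq_j\le\tau_ju_j=t_j\le\rho_j$.
This proves~\eqref{eq:drift}.

Let $M=\sum_j(X_j-E_j[X_j])$.
By~\eqref{eq:drift} and Lemma~\ref{lem:basic}, $\sum_jX_j\le C^*+|M|$.
The terms of $M$ are martingale differences, and $B_j$ is determined by the earlier choices.
Therefore
\[
E[M^2]\le\sum_jE[X_j^2]\le\frac{2\varepsilon^2}\gamma\sum_jE[B_j]\frac{\rho_j}m\le\frac{2\varepsilon^2}\gamma E[\hat B]\,C^*.
\]
It follows that $E|M|\le O(\varepsilon)(C^*+E[\hat B])$.

Consider the potential $S=\eta\ln\sum_i\exp(y_i/\eta)$, where $\eta$ is $\varepsilon$ times the current guess.
Put $S=0$ while the guess is $0$.
Clearly $S\ge\max_iy_i$.

The derivative of $S$ in $\eta$ is the entropy $-\sum_i\pi_i\ln\pi_i$, which is at most $\ln K$.
So all increases of the guess together raise $S$ by at most $\varepsilon\hat B\ln K$.

Placing $J_j$ raises one $y_i$ by $\delta=q_j/(\gamma_im)$, and $\delta/\eta\le2\varepsilon/\gamma$.
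This raises $S$ by
\[
\eta\ln\bigl(1+\pi_i(\exp(\delta/\eta)-1)\bigr)\le\pi_i\delta\exp(\delta/\eta)\le(1+O(\varepsilon))X_j.
\]
At the end, therefore, $\max_iy_i\le\varepsilon\hat B\ln K+(1+O(\varepsilon))(C^*+|M|)$.

All the other numbers in the definition of the guess are at most $C^*$.
Hence $\hat B\le(1+\varepsilon)\max\{C^*,\max_iy_i\}$.
Taking expectations,
\[
E[\hat B]\le(1+O(\varepsilon))C^*+O(\varepsilon)E[\hat B].
\]
The expectation is finite, because a fixed instance has finitely many runs.
Rearranging proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
There are constants $m_0$ and $c_0$ such that, for all $m\ge m_0$, the algorithm {\sc Levels} with the profile~\eqref{eq:R} has expected competitive ratio at most $\frac{23}8+\frac{c_0}{\sqrt m}$ for $P\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$.
\end{theorem}
\begin{proof}
The algorithm is well defined by Lemmas~\ref{lem:fit} and~\ref{lem:exist}.
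Lemmas~\ref{lem:makespan} and~\ref{lem:guess} give $E[C^A]\le(k+1+O(\varepsilon))C^*$, and $k+1=\frac{23}8$.
\end{proof}

\begin{theorem}\label{thm:det}
There are constants $m_0$ and $c_0$ such that, for all $m\ge m_0$, the same problem has a deterministic algorithm with competitive ratio at most $\frac{25}8+\frac{c_0}{\sqrt m}$.
\end{theorem}
\begin{proof}
Run {\sc Levels} with the profile~\eqref{eq:D} and with $\theta\in\{0,1\}$, as Lemma~\ref{lem:exist} permits.
Then apply Lemmas~\ref{lem:makespan} and~\ref{lem:guess} with $k=\frac{17}8$.
\end{proof}

\subsection{Any number of machines}
Both algorithms in this subsection use list scheduling, so we only describe their testing rules.

The first algorithm, {\sc Common}, makes a single random choice at the start, as {\sc GCL} does.
Unlike {\sc GCL}, it also takes the size of a job into account.
It draws a threshold $\xi\in[0,\frac34]$ with
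\[
\Pr[\xi>s]=\frac{3-4s}{3-3s}\qquad\text{for } 0\le s\le\tfrac34.
\]
Call $J_j$ {\em forced} if $u_j>\varphi t_j$, and $u_j>\varphi\rho_l$ for every earlier forced job $J_l$.
The algorithm tests $J_j$ exactly when it is forced or $\tau_j<\xi$.
Forced jobs are always tested, so they can be recognized online.
Which jobs are forced does not depend on $\xi$.

\begin{theorem}\label{thm:common}
For every $m\ge2$, the expected competitive ratio of {\sc Common} is at most $2.9861-\frac{0.9}m$.
\end{theorem}
\begin{proof}
We first show that an unforced job has $E[p_j^A]\le\frac43\rho_j$.
If $\tau_j\ge\frac34$, it is untested and $u_j\le\frac43\rho_j$.
Otherwise it is tested with probability $\theta=\frac{3-4\tau_j}{3-3\tau_j}$.
If $\rho_j=t_j+p_j$, then $E[p_j^A]=\theta\rho_j+\frac{t_j}{3-3\tau_j}\le\frac43\rho_j$.
If $\rho_j=u_j$, then $E[p_j^A]\le(1+\theta\tau_j)\rho_j$, and $\theta\tau_j\le\frac13$ is equivalent to $(1-2\tau_j)^2\ge0$.

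A forced job has $p_j^A\le\varphi\rho_j$, and $p_j^A=\rho_j$ unless $\rho_j=u_j$.
Along the forced jobs with $\rho_j=u_j$, the value $\rho_j$ grows by a factor of more than $\varphi$ each time.
These values therefore sum to at most $C^*/(1-\frac1\varphi)=\varphi^2C^*$.
Thus
\[
E\Bigl[\sum_jp_j^A\Bigr]\le\frac43mC^*+\left(\varphi-\frac43\right)\varphi^2C^*\le\left(\frac43m+0.7454\right)C^*.
\]

Next we bound the longest job.
An unforced job has $u_j\le\varphi C^*$.
A forced job takes at most $\varphi C^*$ time, and any other tested job takes at most $(1+\xi)C^*$.
Hence $\max_jp_j^A\le\max\{\varphi,1+\xi\}C^*$, and
\[
E[\max\{\varphi,1+\xi\}]=\varphi+\int_{1/\varphi}^{3/4}\frac{3-4s}{3-3s}\,ds=\varphi+1-\frac4{3\varphi}-\frac13\ln\frac4{\varphi^2}<1.65271.
\]
By Lemma~\ref{lem:basic}, the ratio is at most $\frac43+\frac{0.7454}m+1.65271(1-\frac1m)\le2.9861-\frac{0.9}m$.
\end{proof}

The second algorithm, {\sc Independent}, suits small $m$.
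Gong et al.~\cite{GCLW23} showed that the single-machine testing probability of~\cite{DEM20,AE20} gives an unbounded ratio as $m$ grows.
We balance the same two bad outcomes as that probability does, but we add a penalty for long outcomes.
Let
\[
g(x)=x+(m-1)\max\{0,x-\varphi\}.
\]
A job with $\tau_j=0$ is tested, and a job with $\tau_j\ge1$ is not.
Any other job is tested independently with probability $\frac a{a+b}$, where $a=g(1/\tau_j)-1$ and $b=g(1+\tau_j)-1$.

\begin{theorem}\label{thm:indep}
For every $m\ge2$, the expected competitive ratio of {\sc Independent} is at most
\[
1+\left(1-\frac1m\right)\varphi+\frac1{H},\qquad\text{where } H=\varphi+\frac2{\sqrt m}-\frac1{\varphi m}.
\]
\end{theorem}
\begin{proof}
Let $W_j=p_j^A+(m-1)\max\{0,p_j^A-\varphi\rho_j\}$.
We have $\max_jp_j^A\le\varphi C^*+\sum_j\max\{0,p_j^A-\varphi\rho_j\}$.
So Lemma~\ref{lem:basic} gives $C^A\le(1-\frac1m)\varphi C^*+\frac1m\sum_jW_j$.
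It remains to show that $E[W_j]\le(1+\frac1H)\rho_j$.

If $\tau_j=0$ or $\tau_j\ge1$, then $W_j=\rho_j$.
Otherwise $W_j=\rho_j\,g(p_j^A/\rho_j)$.
The correct decision gives $W_j=\rho_j$.
Wrongly omitting the test gives at most $(1+a)\rho_j$, and wrongly testing gives at most $(1+b)\rho_j$.
Whichever decision is correct, $E[W_j]\le(1+\frac{ab}{a+b})\rho_j$.

If $1/\tau_j=\varphi+x$ with $x\ge0$, then $a=\frac1\varphi+mx$ and $\frac1b=\varphi+x$.
If instead $\tau_j=\frac1\varphi+x$ with $x>0$, then $b=\frac1\varphi+mx$ and $\frac1a=\frac{\tau_j}{1-\tau_j}\ge\varphi^2\tau_j\ge\varphi+x$.
In both cases, with $v=\frac1\varphi+mx$,
\[
\frac1a+\frac1b\ge\varphi+x+\frac1v=\varphi-\frac1{\varphi m}+\frac vm+\frac1v\ge H.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
For every $m\ge2$, one of {\sc Common} and {\sc Independent} has expected competitive ratio strictly below $\min\{R(m),2.9861\}$.
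For $m=2$ the ratio is at most $2.1763$.
\end{corollary}
\begin{proof}
For $m=2,3,4$, Theorem~\ref{thm:indep} gives at most $2.1763$, $2.4683$ and $2.6195$.
The values of $R(m)$ exceed $2.28$, $2.58$ and $2.72$, respectively.

For $m\ge5$, put $v=1-\frac1m\in[\frac45,1]$.
Theorem~\ref{thm:common} gives $2.0861+0.9v$, which is linear in $v$, while~\eqref{eq:gcl} is concave in $v$.
It suffices to compare the endpoints, where $2.8061<2.809$ and $2.9861<3.14$.
\end{proof}

\section{Lower bounds on competitive ratios}
We use geometrically growing jobs, as in~\cite{CVW94,Sga97}.
Here every test pays off, except for the last job of the instance.
An algorithm that rarely tests accumulates too much load.
An algorithm that tests often must leave room for a failed test at every step.

\begin{instance}\label{inst}
Fix $\tau\in(0,1)$ and let $\lambda=1+\frac\tau{m-1}$.
For $j\ge1$, the job $J_j$ has $u_j=\lambda^j$ and $t_j=\tau\lambda^j$.
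The instance $I_j$ is $\langle J_1,\ldots,J_j\rangle$, with $p_1=\cdots=p_{j-1}=0$ and $p_j=u_j$.
\end{instance}

\begin{lemma}\label{lem:opt}
In Instance~\ref{inst}, $C^*(I_j)\le u_j$ for every $j$.
\end{lemma}
\begin{proof}
Run $J_j$ untested on a machine of its own.
Test $J_{j-1},\ldots,J_1$, and list schedule them in this order on the other $m-1$ machines.
Since $t_l=(m-1)(u_{l+1}-u_l)$ for all $l$, the load placed there before $J_l$ is $(m-1)(u_j-u_{l+1})$.
So $J_l$ ends by time $u_j-u_{l+1}+t_l\le u_j$.
\end{proof}

\begin{theorem}\label{thm:lb}
For every $m\ge2$, every randomized algorithm for $P\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$ has expected competitive ratio at least $2.2942-\frac{12}{11(m-1)}$.
For $m=2$ the ratio is at least $1.844$.
\end{theorem}
\begin{proof}
Let the algorithm have ratio $c$, and run it on $J_1,J_2,\ldots$ with every $p_j=0$.
Let $L_j$ be the load of the machine chosen for $J_j$, just before $J_j$ is added.
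Put $Y_j=(L_j+1)/u_j$.
Define $T_j=Y_j+1+\tau$ if $J_j$ is tested, and $T_j=Y_j+1$ otherwise.

Up to and including its decision on $J_j$, the algorithm cannot tell this run from a run on $I_j$.
On $I_j$, the job $J_j$ ends at time $T_ju_j-1$.
By Lemma~\ref{lem:opt}, $E[T_j]\le c+\lambda^{-j}$.

Let $\Lambda$ be the sum of $\ln(1+\text{load})$ over all machines, in the run with every $p_j=0$.
The job $J_j$ raises $\Lambda$ by $\Delta_j=\ln(1+\tau/Y_j)$ if it is tested, and by $\Delta_j=\ln(1+1/Y_j)$ otherwise.
For $\mu>0$, let
\[
\psi(\mu)=\min_{x>0}\left\{1+x+\mu\ln\left(1+\frac1x\right)\right\}.
\]
The minimum is attained where $x(x+1)=\mu$.
Take $x=Y_j$ for an untested job and $x=Y_j/\tau$ for a tested job.
This gives
\[
T_j+\mu\Delta_j\ge\omega:=\min\{\psi(\mu),\ 1+\tau\psi(\mu/\tau)\}.
\]
After $n$ jobs, $\Lambda\le m\ln(1+\sum_{j\le n}u_j)=nm\ln\lambda+O(1)$, where $m$ and $\tau$ are fixed.
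We sum over $j\le n$, take expectations, divide by $n$ and let $n\to\infty$.
The result is
\[
c\ge\omega-\mu m\ln\left(1+\frac\tau{m-1}\right).
\]

Choose $\mu=2$ and $\tau=\frac6{11}$.
Then $\psi(2)=2+2\ln2>3.386$ and $\psi(\frac{11}3)>4.37275$, so $\omega>3.38513$.
Hence
\[
c\ge3.38513-\frac{12m}{11(m-1)}\ge2.2942-\frac{12}{11(m-1)}.
\]
For $m=2$, choose $\mu=1$ and $\tau=\frac49$.
Then $\psi(1)>2.580$ and $\psi(\frac94)>3.5546$, so $\omega>2.5798$.
Hence $c\ge2.5798-2\ln\frac{13}9>1.844$.
\end{proof}

For $m\ge3$, the first bound exceeds both $1.6682$ and $2-\frac1m$.
Theorem~\ref{thm:lb} thus improves the earlier randomized lower bounds for every $m\ge2$.

\section{Conclusion}
As $m\to\infty$, the best expected competitive ratio for fully online multiprocessor scheduling with testing was known to lie between $2$ and $3.1490$.
We have placed it between $2.2942$ and $2.875$, and we have improved both bounds for each $m\ge2$.
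For sufficiently many machines, a deterministic algorithm already beats the earlier randomized guarantee.

The optimal ratio remains open, even on two machines, where it lies between $1.844$ and $2.1763$.
We chose our profiles to be easy to verify, and we do not claim that they are optimal.
It would also be useful to approach the ratio of {\sc Levels} with a moderate number of machines.

\end{document}
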